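\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\def\b#1{\boldsymbol{#1}}
\def\dx{\,\mathrm dx}
\def\ds{\,\mathrm ds}
\def\dy{\,\mathrm dy}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The inviscid limit of shape and topology optimization for planar Navier--Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the minimization of the dissipated power of a stationary Navier--Stokes flow in a planar container as the viscosity $\mu$ tends to zero. Every smooth solenoidal field without closed streamlines is shown to be a limit of exact, unforced no-slip flows past suitable obstacles, with the same boundary data and with dissipation $\mathcal O(\mu^\kappa)$. Here $\kappa>0$ is an absolute constant, and the field need not solve the Euler equations. In particular, the optimal dissipation in bends, diffusers and branching networks tends to zero.

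This identifies the inviscid limit of the perimeter penalized design problem and of its phase field approximation. The $\Gamma$-limit is a pure perimeter problem. In the rugby ball example the globally optimal obstacles converge in measure to discs, and not to airfoils.
\end{abstract}

\section{Introduction}
Minimizing the dissipated power is the basic problem of optimal design in fluid mechanics. It was studied by boundary variations in \cite{pironneau}. The porous medium approach of \cite{borrvall} opened it to changes of topology and was extended to Navier--Stokes flow in \cite{gersborg,olesen}. Garcke, Hecht, Hinze and Kahle \cite{GHHK} added a perimeter term and approximated it by a phase field energy, see also \cite{GH} and, for recent computations, \cite{HHK}. They followed the optimal obstacle in a uniform stream from $\mu=1$ to $\mu=1/500$. Its dissipated power falls from $6.14$ to $0.07$, and its shape changes from a rugby ball to an increasingly slender airfoil. This raises two questions. Does the optimal dissipation vanish as $\mu\searrow0$, also for their pipe networks? And what becomes of the optimal shapes?

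There are good reasons to doubt that the dissipation vanishes. A boundary layer can separate when the pressure rises along a wall \cite{DM}, as it does in a diffuser. At an outlet with prescribed velocity there is in general a layer of width $\mu$ whose dissipation does not tend to zero \cite{DSW,TW}. The theory of stationary Prandtl expansions \cite{GVM,GI} concerns layers attached to flat walls, and the background method bounds the drag coefficient of a flat plate by a constant \cite{KG}. The sharp interface analysis in \cite{GH,GHHK} is carried out at fixed viscosity. We know of no earlier result on the inviscid limit of this design problem.

In this work we answer both questions in the plane. We prove that fixed obstacles can impose any flow pattern without eddies at a cost $\mathcal O(\mu^\kappa)$, and that the obstacles added for this purpose have negligible area and perimeter. Hence the Navier--Stokes equations drop out of the design problem as $\mu\searrow0$, and only the perimeter is left.

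We do not justify a boundary layer expansion. Instead we prescribe the velocity and solve the momentum equation for a nonnegative porous resistance. This problem is linear, and its dual obeys a maximum principle. A related question for electric fields is treated in \cite{BMT}. To make the resistance small we insert many short guide vanes along the streamlines. The underlying idea, that fresh boundary layers and free wakes withstand a pressure rise better than one long layer, is classical in aerodynamics \cite{smith}. Finally, the resistance is replaced by tiny discs as in \cite{allaire,CM}, and a fixed point argument gives an exact solution without any smallness or nondegeneracy assumption.

In the last section we apply the results to the three examples of \cite{GHHK}, and we show that eddies cannot be prescribed freely.

\section{The design problem and its inviscid limit}\label{sec:problem}
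We use the setting of \cite{GHHK} without body forces. The container is fixed and satisfies
\begin{description}
\item[(A1)] $\Omega\subset\R^2$ is a bounded, simply connected Lipschitz domain whose boundary consists of finitely many smooth closed arcs. Its outer normal is $\b n$.
\end{description}
For boundary data $\b g$ and a measurable obstacle $K\subset\overline\Omega$ we put
\begin{align*}
\b U&=\{\b u\in\b H^1(\Omega)\mid\dive\b u=0,\ \b u|_{\partial\Omega}=\b g\},&\b U^K&=\{\b u\in\b U\mid\b u=\b0\text{ a.e. in }K\}.
\end{align*}
The spaces $\b V$ and $\b V^K$ are defined in the same way with $\b g=\b0$. A \emph{flow past $K$} is a field $\b u\in\b U^K$ with
\begin{equation}\label{e:state}
\int_\Omega\mu\nabla\b u:\nabla\b w+(\b u\cdot\nabla)\b u\cdot\b w\dx=0\qquad\forall\b w\in\b V^K .
\end{equation}
We fix $A\in(0,|\Omega|)$, $\gamma\geq0$ and $c_0=\pi/2$, and write $P_\Omega$ for the perimeter in $\Omega$. The admissible obstacles and the reduced objective are
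\begin{align*}
\mathcal A&=\{K\mid |K|=A,\ P_\Omega(K)<\infty,\ \b U^K\neq\emptyset\},\\
j_\mu(K)&=\inf\Big\{\frac\mu2\int_\Omega|\nabla\b u|^2\dx\ \Big|\ \b u\text{ is a flow past }K\Big\}+\gamma c_0P_\Omega(K),
\end{align*}
with $j_\mu=+\infty$ outside $\mathcal A$. As in \cite{GHHK}, the minimization is over pairs of a design and a state.

The phase field version is to minimize
\[
J_{\epsilon,\mu}(\varphi,\b u)=\frac12\int_\Omega\mu|\nabla\b u|^2+\alpha_\epsilon(\varphi)|\b u|^2\dx+\gamma\int_\Omega\frac\epsilon2|\nabla\varphi|^2+\frac{1-\varphi^2}{2\epsilon}\dx .
\]
Here $\varphi\in H^1(\Omega)$, $|\varphi|\le1$, $\int_\Omega\varphi\dx=|\Omega|-2A$, and $\b u\in\b U$ solves \eqref{e:state} for $K=\emptyset$ with the additional term $\alpha_\epsilon(\varphi)\b u\cdot\b w$. The interpolation function used in the computations of \cite{GHHK} satisfies
\begin{description}
\item[(A2)] $\alpha_\epsilon:[-1,1]\to[0,\infty)$ is continuous and nonincreasing, $\alpha_\epsilon(1)=0$, and $\alpha_\epsilon(0)\to\infty$ as $\epsilon\searrow0$.
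\end{description}

We write $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$. A \emph{closed streamline} of a vector field is a nonconstant periodic orbit in $\Omega$. A \emph{through-flow} is a Lipschitz field $\b v=\nabla^\perp\psi$ on $\overline\Omega$ which has no closed streamline and which agrees on $\{\b v\ne\b0\}$ with a field of class $C^\infty(\overline\Omega)$. This allows for parabolic profiles. For the design problem we assume
\begin{description}
\item[(A3)] One of the following holds.
\begin{itemize}
\item[(a)] $\int_{\partial\Omega}\b g\cdot\b n\ds=0$, and $\b g$ vanishes outside finitely many disjoint closed arcs, the \emph{ports}, which contain no corner. On each port, $\b g$ is a smooth transversal field multiplied by a smooth function that is positive inside the port and zero at its ends.
\item[(b)] $\b g$ is the trace of a through-flow, and $\b g\neq\b0$ a.e. on $\partial\Omega$.
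\end{itemize}
\end{description}
An obstacle $K$ is \emph{regular} if $\b g=\b 0$ near $K\cap\partial\Omega$ and $K=\overline\Omega\cap\tilde K$, where $\tilde K$ is the closure of a smooth open set whose boundary avoids the corners and is transversal to $\partial\Omega$. The empty set is regular.

\begin{theorem}\label{t:flow}
There is an absolute constant $\kappa>0$ with the following property. Assume {\bf(A1)} and let $\b v$ be a through-flow with trace $\b g$. Then there are $C,\mu_0>0$ such that for every $\mu\le\mu_0$ and every regular obstacle $K$ on which $\b v=\b0$, there exist a regular obstacle $K_\mu$ and a flow $\b u_\mu$ past $K_\mu$ with
\begin{gather*}
\mu\int_\Omega|\nabla\b u_\mu|^2\dx+\|\b u_\mu-\b v\|_{\b L^4(\Omega)}\le C\mu^\kappa,\\
|K_\mu\triangle K|+|P_\Omega(K_\mu)-P_\Omega(K)|\le\mu .
\end{gather*}
If $K\ne\emptyset$, then also $|K_\mu|=|K|$.
\end{theorem}

Let $\overline P$ be the $L^1$ lower semicontinuous envelope of the functional that equals $P_\Omega$ on $\mathcal A$ and $+\infty$ elsewhere. Put $P_*=\inf_{\mathcal A}P_\Omega$.

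\begin{theorem}\label{t:limit}
Assume {\bf(A1)}--{\bf(A3)}. If $\gamma=0$, then $\inf j_\mu\le C\mu^\kappa$ for small $\mu$. If $\gamma>0$, the following holds as $\mu\searrow0$.
\begin{enumerate}
\item The functionals $j_\mu$ $\Gamma$-converge in $L^1(\Omega)$ to $\gamma c_0\overline P$, and $\inf j_\mu\to\gamma c_0P_*$. Along any sequence of almost minimizers the dissipation tends to zero, and a subsequence of the obstacles converges to a minimizer of $\overline P$.
\item Both $\liminf_{\epsilon\searrow0}\inf J_{\epsilon,\mu}$ and $\limsup_{\epsilon\searrow0}\inf J_{\epsilon,\mu}$ converge to $\gamma c_0P_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $\kappa$ given by the proof is small, and we do not determine the best one. The obstacles $K_\mu$ have many components. We claim neither uniqueness nor stability of the flows $\b u_\mu$.
\end{remark}

\section{Construction techniques}
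Throughout, $\theta$ is a smooth nonincreasing function with $\theta=1$ on $(-\infty,\frac12]$ and $\theta=0$ on $[1,\infty)$. We use the following Morse--Sard theorem, applied to extensions of functions in $H^2(\Omega)$.

\begin{theorem}[\cite{BKK}]\label{t:BKK}
Let $\zeta\in H^2(\R^2)$ have compact support. Then $\zeta$ maps sets of length zero to null sets. For a.e. $c\in\R$, the set $\{\zeta=c\}$ is a finite disjoint union of closed $C^1$ curves. These consist of Lebesgue points of $\nabla\zeta$, and along them $\nabla\zeta$ is a continuous, nonvanishing normal field.
\end{theorem}

It follows that a Lipschitz field $\nabla^\perp\psi$ has no closed streamline if and only if $\psi$ is \emph{monotone}. This means that for every open $G\subset\Omega$ the maximum and the minimum of $\psi$ over $\overline G$ are attained on $\partial G$. Monotonicity is preserved under homeomorphisms and under uniform limits.

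\subsection{The loss of a velocity field}\label{ssec:loss}
Let $\b u=\nabla^\perp\psi$ be Lipschitz with $\psi$ monotone. We put
\[
Z=\{x\in\overline\Omega\mid\b u(x)=\b0\},\qquad O=\Omega\setminus Z,\qquad\b V_Z=\b V\cap\b H^1_0(O).
\]
We identify $\b w=\nabla^\perp\chi\in\b V$ with $\chi\in H_0^2(\Omega)$ and define
\begin{equation}\label{e:L}
L_{\b u}(\chi)=-\int_\Omega\mu\nabla\b u:\nabla\b w+(\b u\cdot\nabla)\b u\cdot\b w\dx
=-\int_\Omega\Delta\psi\,(\mu\Delta\chi+\b u\cdot\nabla\chi)\dx .
\end{equation}
The field $\b u$ is a flow through a porous material with resistance $b\geq0$ if $L_{\b u}(\chi)=\int_\Omega b\,\b u\cdot\b w\dx$ for all $\chi$. The problem of minimizing $\int_\Omega b|\b u|^2\dx$ under this constraint has the dual value
\[
\Lambda(\b u)=\sup_{\chi\in\mathcal C}L_{\b u}(\chi),\qquad
\mathcal C=\{\chi\mid\nabla^\perp\chi\in\b V_Z,\ \nabla\psi\cdot\nabla\chi\le|\nabla\psi|^2\text{ a.e.}\},
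\]
which we call the \emph{loss} of $\b u$.

\begin{lemma}\label{l:max}
Every $\chi\in\mathcal C$ satisfies $|\chi|\le\osc_{\partial\Omega}\psi$.
\end{lemma}
\begin{proof}
Put $\zeta=\psi-\chi$, so that $\nabla\zeta\cdot\nabla\psi\ge0$. The flow of $\nabla\psi$ is locally bi-Lipschitz. Hence $\zeta$ is nondecreasing along almost every trajectory of $\nabla\psi$, and by continuity along all of them. The Lebesgue value of $\nabla\zeta$ vanishes on $Z\cap\Omega$ outside a set of zero capacity, hence of zero length. By Theorem~\ref{t:BKK}, $\zeta(Z\cap\Omega)$ is a null set.

Suppose that $\max\zeta>\max_{\partial\Omega}\psi$, and choose $c\notin\zeta(Z\cap\Omega)$ between these numbers. The set $\{\zeta\ge c\}$ is compact in $\Omega$ and forward invariant under the flow of $\nabla\psi$. So every point at which $\psi$ attains its maximum over this set lies in $Z$, and therefore in the open set $G=\{\zeta>c\}$. This contradicts the monotonicity of $\psi$. In the same way $\min\zeta\ge\min_{\partial\Omega}\psi$. Since $\psi$ obeys the same bounds, the claim follows.
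\end{proof}

For $b\ge0$ we write $\|\b w\|_b^2=\int_\Omega\mu|\nabla\b w|^2+b|\b w|^2\dx$.

\begin{lemma}\label{l:dual}
Let $\Lambda(\b u)<\infty$ and $\eta>0$. There are a constant $a_0>0$ and functions $b_n\in L^\infty(\Omega)$ with $b_n\ge a_0$ and $\int_\Omega b_n|\b u|^2\dx\le\Lambda(\b u)+\eta$, such that
\begin{equation}\label{e:res}
\Big|L_{\b u}(\chi)-\int_\Omega b_n\b u\cdot\b w\dx\Big|\le\frac1n\|\b w\|_{b_n}\qquad\forall\b w=\nabla^\perp\chi\in\b V .
\end{equation}
Moreover, if $\b w_n\rightharpoonup\b w$ in $\b V$ and $\|\b w_n\|_{b_n}$ is bounded, then $\b w\in\b V_Z$.
\end{lemma}
\begin{proof}
Put $L'(\chi)=L_{\b u}(\chi)-a_0\int_\Omega\b u\cdot\b w\dx=L_{\b u}(\chi)+a_0\int_\Omega\chi\Delta\psi\dx$. By Lemma~\ref{l:max} we have $L'\le\Lambda':=\Lambda(\b u)+\eta/3$ on $\mathcal C$ if $a_0$ is small. We also require $a_0\int_\Omega|\b u|^2\dx\le\eta/3$.

We claim that $L'$ lies in the closure in $\b V_Z'$ of the convex set
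\[
\Big\{a\b u\ \Big|\ a\in C_c^\infty(O),\ a\ge0,\ \int_\Omega a|\b u|^2\dx\le\Lambda'\Big\}.
\]
Otherwise the Hahn--Banach theorem gives $\b w=\nabla^\perp\chi\in\b V_Z$ with $L'(\chi)>\Lambda'm$, where $m$ is the essential supremum of $(\b u\cdot\b w)_+/|\b u|^2$ over $O$. But $\chi/m'\in\mathcal C$ for all $m'>m$, which gives $L'(\chi)\le\Lambda'm$. This proves the claim. We choose $a_n$ as above such that $r_n=L'-a_n\b u$ has norm at most $1/(3n)$ on $(\b V_Z,\|\cdot\|_0)$.

Let $d_Z=\dist(\cdot,Z)$ and $p_k=k^21_{\{d_Z<1/k\}}$. Since $\b u$ is Lipschitz,
\[
\int_\Omega p_k|\b u|^2\dx\le C\,|\{0<d_Z<1/k\}|\to0\qquad\text{as }k\to\infty .
\]
Suppose $\b w_k\rightharpoonup\b w$ in $\b V$ with $\|\b w_k\|_{p_k}$ bounded. Then $(1-\theta(kd_Z))\b w_k$ is bounded in $\b H_0^1(O)$ and converges to $\b w$ in $\b L^2$, so $\b w\in\b V_Z$. Consequently the norm of $r_n$ on $(\b V,\|\cdot\|_{p_k})$ is at most $1/(2n)$ for large $k$. The norm of $p_k\b u$ on this space tends to zero by the Cauchy--Schwarz inequality. We take $b_n=a_0+a_n+p_{k_n}$ with $k_n\geq n$ large enough.
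\end{proof}

\subsection{A single guide vane}
The next lemma gives the stream function $W$ of a thin layer, in boundary layer variables. The velocity $W_Y$ on the axis is brought to rest and then recovers. The differential inequality will show that this needs almost no propelling force, even when the pressure rises.

\begin{lemma}\label{l:vane}
There are absolute constants $N,\tau_0>0$ such that for $\tau\le\tau_0$ there exist $\lambda\in[\tau^N,\tau/4]$ and $W\in C^\infty(\R\times[0,\infty))$ with the following properties.
\begin{enumerate}
\item $W(X,Y)=Y$ outside $[0,\tau]\times[0,\tau^{-N}]$. On $\{Y=0\}$ we have $W=0$ and $W_{YY}\ge0$.
\item $0\le W_Y\le2$, and $W_Y=0$ exactly on $[\lambda,2\lambda]\times\{0\}$.
\item $\mathcal P[W]:=W_{YYY}+W_XW_{YY}-W_YW_{XY}\ge\tau^{-1/2}|1-W_Y^2|-\tau$.
\item The functions $W_X/W_Y$ and $(W_X/W_Y)_X$, and the derivatives of $W-Y$ up to order five, are bounded by $\tau^{-N}$ for $Y>0$.
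\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth function $q$ on $[0,\infty)$ with $q(0)=1$, $q'<0$, $q''(0)<0$ and $q(\xi)=e^{-\xi}$ for large $\xi$. Let $Q(\xi)=\int_0^\xi q$. For an amplitude $\varrho(X)\in[0,1]$ supported in $X>0$ we put
\[
W=Y-\varrho HQ(\xi),\qquad H=\sqrt{2K_0X},\qquad\xi=Y/H .
\]
Then $W_Y=1-\varrho q$ and $W_X=-\varrho'HQ-\varrho H'(Q-\xi q)$, and a computation gives
\begin{equation}\label{e:P}
\mathcal P[W]=\frac{\varrho}{H^2}\Big[-q''+K_0|q'|(\xi-\varrho Q)\Big]+\varrho'\Big[q-\varrho q^2+\varrho Qq'\Big].
\end{equation}
Near $\xi=0$ we have $-q''>0$. Away from $\xi=0$, the factor $\xi-\varrho Q\ge\xi-Q$ has a positive lower bound, and $q+|q''|\le C|q'|$. We can therefore fix $K_0$ so large that the first term in \eqref{e:P} is at least $2c\varrho q/X$, with $c>0$. The second bracket is bounded in modulus by $Cq$, and it is nonnegative when $\varrho$ is small.

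For a small absolute constant $\nu>0$ we fix a smooth function $\bar\varrho:\R\to[0,1]$ as follows. It vanishes near $(-\infty,0]$, equals $1$ exactly on $[1,2]$, and is a multiple of $X^{-\nu}$ for large $X$. At each point it satisfies either $X|\bar\varrho'|\le\nu\bar\varrho$, or both $\bar\varrho\le\nu$ and $\bar\varrho'\ge0$. With $\varrho(X)=\bar\varrho(X/\lambda)\theta(X/\tau)$ we obtain
\[
\mathcal P[W]\ge c\tau^{-1}\varrho q-C\tau^{-1}(\lambda/\tau)^\nu .
\]
We take $\lambda=\tau^{1+3/\nu}$. Since $|1-W_Y^2|\le2\varrho q$, property 3 holds for small $\tau$.

Next we multiply $W-Y$ by $\theta(Y/Y_0)$. Each term of $\mathcal P[W]$ and of $1-W_Y^2$ contains a $Y$-derivative of $W-Y$. For $Y\ge Y_0/2$ these terms are thus bounded by a fixed power of $1/\tau$ divided by $Y_0$. Taking for $Y_0$ a larger power of $1/\tau$, we obtain properties 1--3 and the bounds for the derivatives.

It remains to bound the two quotients for $\xi\le1$. There $W_Y\ge c(1-\varrho+\xi)$. Up to factors that are powers of $1/\tau$, we have
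\[
|W_{XX}|\lesssim\xi,\qquad|W_X|\lesssim\xi(|\varrho'|+\xi),\qquad|W_{XY}|\lesssim|\varrho'|+\xi .
\]
Since $1-\varrho\ge0$, also $|\varrho'|^2\le2\|\varrho''\|_\infty(1-\varrho)$. Hence $|W_X|+|W_{XX}|\lesssim W_Y$ and $|W_XW_{XY}|\lesssim W_Y^2$, as required.
\end{proof}

\subsection{An array of vanes}
\begin{theorem}\label{t:array}
Let $\b v$ be a through-flow. For small $\mu$ there is a Lipschitz field $\b u=\nabla^\perp\psi$ with $\psi$ monotone, which equals $\b v$ on $\partial\Omega$ and on $\{\b v=\b0\}$, such that
\[
\Lambda(\b u)+\mu\int_\Omega|\nabla\b u|^2\dx+\|\b u-\b v\|_{\b L^4(\Omega)}\le C\mu^\kappa .
\]
Here $\kappa>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\eta>0$ be small and $\delta=\sqrt\mu$. We call a quantity \emph{moderate} if it is bounded by $C\eta^{-N}$, where $C$ depends only on $\Omega$ and $\b v$, and $N$ is absolute. We shall choose small parameters $\epsilon$, $\tau$, $\ell$ in this order. They have moderate reciprocals and do not depend on $\mu$. The letter $M$ denotes moderate constants that are independent of the parameters not yet chosen. By $\mathcal O(\delta^j)$ we mean a bound by a moderate multiple of $\delta^j$. For functions of the coordinates $(s,y)$ below, this includes the same bound for the $s$-derivative. We assume that $\delta$ is smaller than a high power of $\eta$.

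\emph{Step 1: Removing the vorticity at inlets and outlets.} Write $\b v=\nabla^\perp\psi_0$, and let $\omega_0\in C^\infty(\overline\Omega)$ equal $\Delta\psi_0$ on $\{\b v\neq\b0\}$. Put $d=\dist(\cdot,\partial\Omega)$. Let $\Gamma_\eta$ be the set of boundary points with $|\b g\cdot\b n|\ge\eta$ whose distance from the corners is at least $\eta$. For small $c>0$, the function $d$ is smooth and $|\b v\cdot\nabla d|\ge\eta/2$ within distance $2c\eta$ of $\Gamma_\eta$. Take a cutoff $\beta$ that equals $1$ on $\Gamma_\eta$, is supported within distance $c\eta$ of it, and satisfies $|\nabla^j\beta|\le C_j\eta^{-j}$. We put
\[
\psi_1=\psi_0-\tfrac12\beta\omega_0d^2\theta(d/\eta^3),\qquad\b v_1=\nabla^\perp\psi_1,\qquad\omega_1=\omega_0+\Delta(\psi_1-\psi_0).
\]
Then $\b v_1$ has the same trace and the same zeros as $\b v$, and $|\b v_1-\b v|\le C\eta^3$. A streamline of $\b v_1$ through a modified point reaches $\partial\Omega$ within length $C\eta^2$. So $\b v_1$ is a through-flow. Moreover $|\omega_1|\le C$ and $\omega_1=0$ on $\Gamma_\eta$, whence
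\begin{equation}\label{e:bdry}
\int_{\partial\Omega}|\omega_1|\,|\b g\cdot\b n|\ds\le C\eta .
\end{equation}

\emph{Step 2: Localization.} Let $\beta_\epsilon$ be a smooth cutoff at scale $\epsilon$ that vanishes for $d\le\epsilon/2$ and equals $1-\theta(d/\epsilon)$ at distance more than $C\epsilon$ from the corners. Put $\omega_2=\beta_\epsilon(1-\theta(|\b v_1|/\epsilon))\,\omega_1$. By \eqref{e:bdry},
\[
\int_\Omega|\b v_1\cdot\nabla(\omega_1-\omega_2)|\dx\le C\eta+M\epsilon+C\int_{\{0<|\b v_1|<\epsilon\}}|\nabla\b v_1|\dx .
\]
For $f\in C^2(\overline\Omega)$, testing $\Delta f$ with the truncation of $f$ at $\pm\epsilon$ gives $\int_{\{|f|<\epsilon\}}|\nabla f|^2\dx\le C\epsilon\|f\|_{C^2}$. Thus the last integral above is at most $M\sqrt\epsilon$. We fix $\epsilon$ so that
\begin{equation}\label{e:loc}
\int_\Omega|\b v_1\cdot\nabla(\omega_1-\omega_2)|\dx\le C\eta .
\end{equation}

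Near each point of the support of $\omega_2$ there are orthogonal coordinates $(s,y)$ with $y=\psi_1$, where $s$ increases along $\b v_1$ and is constant on the trajectories of $\nabla\psi_1$. On this support $|\b v_1|$ and $d$ are at least $\epsilon/2$. Rescaling the flow box theorem shows that the coordinates exist on discs of radius $1/M$, with moderate bounds for them and their inverses. Hence $\omega_2=\sum_i\omega^i$, with a moderate number of terms that have moderate derivatives. Each $\omega^i$ is supported in the middle half of a coordinate rectangle $R_i\Subset\Omega\cap\{\b v_1\ne\b0\}$.

In $R_i$ we put $U=|\b v_1|$ and $k=U/|\nabla s|$. For arbitrary functions $\psi$ and $\chi$,
\begin{equation}\label{e:coord}
\begin{aligned}
\nabla^\perp\psi\cdot\nabla\chi\dx&=(\psi_y\chi_s-\psi_s\chi_y)\ds\dy,\\
\nabla\psi\cdot\nabla\chi\dx&=(k\psi_y\chi_y+k^{-1}\psi_s\chi_s)\ds\dy,\\
\Delta\psi&=U^2k^{-1}\big((k\psi_y)_y+(k^{-1}\psi_s)_s\big).
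\end{aligned}
\end{equation}

\emph{Step 3: Placing the vanes.} Let $W$ and $\lambda$ be given by Lemma~\ref{l:vane}, and extend $W$ as an odd function of $Y$. We take $\tau$ so small that $\tau^{-1/2}\ge|U_s|/(kU)$ in all rectangles. A partition of unity in $s$ splits each $\omega^i$ further. We obtain $\omega_2=\sum_{p=1}^P\tilde\omega^p$, where $\tilde\omega^p$ is supported in a set $I_p\times J_p$ in the middle half of some $R_i$, and $|I_p|\sup k\le\lambda$. The number $P$ and the derivatives of $\tilde\omega^p$ are moderate and independent of $\ell$.

For each $p$ we consider all levels $y_0\in\ell(\mathbb Z+p/P)$ within distance $\ell$ of $J_p$. For each of them we choose $X(s)$ with $X'(s)=k(s,y_0)$ and $X(I_p)\subset[\lambda,2\lambda]$. In the layer $0\le X\le\tau$, $|Y|\le\tau^{-N}$ we replace $\psi_1=y$ by
\[
\psi=y_0+\delta W(X(s),Y),\qquad Y=(y-y_0)/\delta .
\]
For small $\tau$ and $\ell$ the layer lies in the middle three quarters of $R_i$. Levels belonging to different layers differ by at least $\ell/P$, so the layers are disjoint. Outside the layers we put $\psi=\psi_1$.

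The field $\b u=\nabla^\perp\psi$ is Lipschitz and vanishes on each \emph{vane} $I_p\times\{y_0\}$. The function $\psi$ is the composition of $\psi_1$ with the homeomorphism given in the layers by $(s,y)\mapsto(s,\psi)$, so it is monotone. The layers have total area $\mathcal O(\delta)$. Hence
\begin{equation}\label{e:easy}
\mu\int_\Omega|\nabla\b u|^2\dx=\mathcal O(\delta),\qquad\|\b u-\b v\|_{\b L^4(\Omega)}\le C\eta^3+\mathcal O(\delta^{1/4}).
\end{equation}

\emph{Step 4: A one-sided estimate.} Let $\chi\in\mathcal C$. By Lemma~\ref{l:max}, $|\chi|\le C$. By \eqref{e:coord}, the constraint on $\chi$ gives
\begin{equation}\label{e:constraint}
\chi_y+\sigma\chi_s\le\psi_y+\sigma\psi_s\le3\quad\text{a.e. in }R_i,\qquad\sigma=\frac{\psi_s}{k^2\psi_y}=\mathcal O(\delta).
\end{equation}
The bound for $\sigma$ is property 4 of Lemma~\ref{l:vane}. It also holds in the layers belonging to other rectangles, since changes of coordinates locally have the form $(s,y)\mapsto(s'(s),y)$.

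Let $B=\mathcal O(1)$ be supported in the middle three quarters of $R_i$, and let $B\ge-b$ with a constant $b\in[0,1]$. No regularity of $B$ in $y$ is assumed. Take a nonnegative cutoff $\beta_i\in C_c^\infty(R_i)$ that equals $1$ on the middle three quarters. We multiply \eqref{e:constraint} by $B+b\beta_i\ge0$, and integrate by parts in the terms $(B+b\beta_i)\sigma\chi_s$ and $b\beta_i\chi_y$. This yields
\begin{equation}\label{e:oneside}
\iint B\chi_y\ds\dy\le3\iint|B|\ds\dy+Mb+\mathcal O(\delta),
\end{equation}
where $M$ does not depend on $\tau$ or $\ell$.

\emph{Step 5: The contribution of the layers.} In a layer, \eqref{e:coord} gives
\[
\varpi:=\Delta\psi-\Delta\psi_1=\delta^{-1}U^2W_{YY}+\mathcal O(1),\qquad\varpi_y=\delta^{-2}U^2W_{YYY}+\mathcal O(\delta^{-1})
\]
on either side of the axis $y=y_0$. Across the axis $\varpi$ has the jump $[\varpi]=2\delta^{-1}U^2W_{YY}(X,0+)\ge0$. In $L_{\b u}(\chi)-L_{\b v_1}(\chi)$ we integrate the term $-\mu\varpi\Delta\chi$ by parts once. We also add
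\[
0=\iint E_y\chi_s-E_s\chi_y\ds\dy,\qquad E=\tfrac12U(s,y_0)^2(W_Y^2-1),
\]
which cancels the leading coefficient $-\delta^{-1}U^2W_YW_{YY}$ of $\chi_s$. By \eqref{e:L} and \eqref{e:coord}, the layer then contributes
\begin{equation}\label{e:layer}
\mu\int k[\varpi]\,\chi_y(s,y_0)\ds+\iint\tilde B\chi_s\ds\dy+\iint B\chi_y\ds\dy .
\end{equation}
Here $\tilde B=\mathcal O(1)$ and $B$ are supported in the layer, and
\[
B=kU^2\Big(\mathcal P[W]+\frac{U_s}{kU}(1-W_Y^2)\Big)+\mathcal O(\delta)\ge-M\tau-\mathcal O(\delta).
\]
On the axis, the trace of $\chi_y$ vanishes where $\b u=\b0$ and is at most $3$ elsewhere, by \eqref{e:constraint}. So the first term in \eqref{e:layer} is bounded above by $\mathcal O(\delta)$. The second is $\mathcal O(\delta)$ after an integration by parts in $s$. For the third we first add the functions $B$ of all layers belonging to $R_i$. Their supports are disjoint, so the sum has the same lower bound, whatever the number of vanes. Its $L^1$ norm is $\mathcal O(\delta)$. Applying \eqref{e:oneside} and summing over $i$, we find
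\begin{equation}\label{e:layers}
L_{\b u}(\chi)-L_{\b v_1}(\chi)\le M\tau+\mathcal O(\delta).
\end{equation}
We now fix $\tau$ with $M\tau\le\eta$.

\emph{Step 6: The vanes carry the load.} We have $\Delta\psi_1=\omega_1$ on $\{\b v_1\neq\b0\}$ and $\Delta\chi=0$ a.e. on $\{\b v_1=\b0\}$. Hence \eqref{e:L} and \eqref{e:loc} give
\[
L_{\b v_1}(\chi)=\int_\Omega\chi\,(\b v_1\cdot\nabla\omega_1-\mu\Delta\omega_1)\dx\le C\eta+\mathcal O(\delta)+\sum_p\iint\chi\,\tilde\omega^p_s\ds\dy .
\]
For each level $y_0$ belonging to $p$ and for $y_0\le y<y_0+\ell$ we put $B^p(s,y)=\int_y^{y_0+\ell}\tilde\omega^p_s(s,y')\,\mathrm dy'$. The function $B^p(\cdot,y_0)$ is supported in $I_p$ and has mean zero, while $\chi$ is constant on the vane $I_p\times\{y_0\}$. So the boundary terms vanish when we integrate by parts in $y$, and
\[
\iint\chi\,\tilde\omega^p_s\ds\dy=\iint B^p\chi_y\ds\dy .
\]
Since $|B^p|\le M\ell$, estimate \eqref{e:oneside} bounds the sum over $p$ by $M\ell+\mathcal O(\delta)$. We fix $\ell$ with $M\ell\le\eta$.

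Together with \eqref{e:layers} this shows $\Lambda(\b u)\le C\eta+\mathcal O(\delta)$. In view of \eqref{e:easy}, the theorem follows by taking $\eta=\mu^\kappa$ with a small absolute constant $\kappa$.
\end{proof}

\subsection{From porous material to obstacles}
In this subsection $\mu$ is fixed.

\begin{theorem}\label{t:exact}
Let $\b u\in\b U$ be as in Section~\ref{ssec:loss} with $\Lambda(\b u)<\infty$, and put $D=\mu\int_\Omega|\nabla\b u|^2\dx+\Lambda(\b u)$. Let $K\subset Z$ be regular and $\eta>0$. Then there are a regular obstacle $K'$ and a flow $\b u'$ past $K'$ with
\[
\mu\int_\Omega|\nabla\b u'|^2\dx\le D+2\eta,\qquad
\|\b u'-\b u\|_{\b L^4(\Omega)}+|K'\triangle K|+|P_\Omega(K')-P_\Omega(K)|\le\eta ,
\]
and $|K'|=|K|$ if $K\ne\emptyset$. If $|K|=A$ and {\bf(A2)} holds, then also
\begin{equation}\label{e:pf}
\limsup_{\epsilon\searrow0}\,\inf J_{\epsilon,\mu}\le\tfrac12D+\gamma c_0P_\Omega(K).
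\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: A fixed point formulation.} Let $\mathcal F$ be the dual of $\b H^{1/2}(\Omega)$. The embeddings $\b L^{3/2}\subset\mathcal F\subset(\b H^1)'$ are compact. Hence the quadratic map $\b N(\b w)=(\b w\cdot\nabla)\b w$ takes weakly convergent sequences in $\b H^1$ to strongly convergent sequences in $\mathcal F$.

A \emph{medium} is a pair $(\hat K,b)$ of an obstacle with $\b U^{\hat K}\neq\emptyset$ and a bounded resistance $b\ge0$. For $\b f\in\mathcal F$, let $S\b f$ be the minimizer of $\frac12\|\b w\|_b^2-\langle\b f-\b N(\b u),\b w\rangle$ over $\b U^{\hat K}$. We consider families of media depending on a parameter $t$ in a small closed ball of $\R^m$, and put
\[
\Psi(\b f,t)=\b f+\b N(S_t\b f)-\b N(\b u).
\]
If $\Psi(\b f,t)=0$, then $S_t\b f$ solves the Navier--Stokes equations in the medium with parameter $t$.

We call a family continuous if $t_n\to t$ and $\b f_n\rightharpoonup\b f$ imply $S_{t_n}\b f_n\rightharpoonup S_t\b f$ in $\b H^1$. A sequence of families $S^n$ converges to $S$ if the same holds for $S^n_{t_n}\b f_n$. If the limit is continuous, compactness then shows that $\Psi^n\to\Psi$ in $\mathcal F$ and $S^n_t\b f\to S_t\b f$ in $\b L^4$, uniformly on bounded sets of $(\b f,t)$.

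\emph{Step 2: Exact solutions that persist.} Take $a_0$ and $b_n$ from Lemma~\ref{l:dual}. Let $T_n:\b V'\to\b V^K$ be the solution operator of the scalar product belonging to $\|\cdot\|_{b_n}$. These operators are symmetric and uniformly bounded. A subsequence converges in the weak operator topology to a symmetric operator $T$, whose range lies in $\b V_Z$ by Lemma~\ref{l:dual}.

Put $\mathcal B\b z=(\b u\cdot\nabla)\b z+(\b z\cdot\nabla)\b u$. The operator $\mathcal BT$ is compact on $\mathcal F$, so $I+\mathcal BT$ has closed range of finite codimension. Suppose that $\b q\in\b H^{1/2}$ annihilates this range and all fields $\phi\b u$ with $\phi\in C_c^\infty(O)$. Then $\b q=-T\mathcal B^*\b q\in\b V_Z$ and $\b u\cdot\b q=0$. Thus all multiples of the stream function of $\b q$ belong to $\mathcal C$, and Lemma~\ref{l:max} gives $\b q=\b0$. Consequently there are $\phi_1,\dots,\phi_m\in C_c^\infty(O)$ such that the fields $\phi_i\b u$ and the range of $I+\mathcal BT$ span $\mathcal F$.

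Put $\phi_t=\sum_it_i\phi_i$, where $t$ is so small that $|\phi_t|\le a_0/4$, and consider the media $(K,b_n+\phi_t)$. By \eqref{e:res},
\begin{equation}\label{e:close}
\big\|S^n_t\b f-\b u-T_n(\b f-\phi_tS^n_t\b f)\big\|_{b_n}\le1/n .
\end{equation}
For small $t$ these families therefore converge to the family of maps $S$ defined by
\[
S_t\b f=\b u+T(\b f-\phi_tS_t\b f).
\]
The corresponding map $\Psi$ is smooth, $\Psi(\b0,0)=\b0$, and
\[
\mathrm D\Psi(\b0,0)(\b f,t)=(I+\mathcal BT)(\b f-\phi_t\b u)+\phi_t\b u
\]
is surjective. By the implicit function theorem, $\Psi$ has a continuous right inverse $\mathcal R$ on a small closed ball $\overline B_\rho\subset\mathcal F$, with bounded image and $\mathcal R(\b0)=(\b0,0)$.

Let $\Psi'$ belong to any continuous family with $\|\Psi'-\Psi\|_{\mathcal F}\le\rho$ on $\mathcal R(\overline B_\rho)$. Then $(\Psi-\Psi')\circ\mathcal R$ is a continuous compact map of $\overline B_\rho$ into itself. By Schauder's theorem it has a fixed point, and this gives a zero of $\Psi'$ in $\mathcal R(\overline B_\rho)$.

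We choose $\rho$ small and then $n$ large. On $\mathcal R(\overline B_\rho)$ we then have, by \eqref{e:close},
\[
\|\Psi^n-\Psi\|_{\mathcal F}\le\frac\rho2,\qquad\|S_t^n\b f-\b u\|_{\b L^4}\le\frac\eta4,\qquad\|S^n_t\b f\|^2_{b_n+\phi_t}\le D+\frac32\eta .
\]
It remains to approximate this family by continuous families of the required type, with convergence of the energies $\|S_t\b f\|_b^2$. Both kinds of convergence follow from two properties of the constrained energies, for $t_h\to t$: the lower bound along weakly convergent sequences, and the existence of recovery sequences for a dense set of fields.

\emph{Step 3: Small discs.} By bounded a.e. convergence we may first replace $b_n$ by a nonnegative function $b\in C_c^\infty(\Omega\setminus K)$ with $b\ge a_0/2$ on the supports of the $\phi_i$. Put $b_t=b+\phi_t$. Following \cite{allaire}, at each point $x_j\in h\mathbb Z^2$ with $b_t(x_j)>0$ we place a closed disc of radius
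\[
\rho_j=he^{-L_j},\qquad L_j=\frac{4\pi\mu}{h^2b_t(x_j)} .
\]
Let $K_{h,t}$ be the union of $K$ and these discs. If $K\ne\emptyset$, we also remove from the interior of $K$ one disc with a fixed centre and the same total area. The obstacles $K_{h,t}$ are regular and vary smoothly with $t$, so the media $(K_{h,t},0)$ form a continuous family. As $h\to0$ they converge to $K$ in measure and in perimeter, uniformly in $t$.

Let $\b w\in\b U^K$ be smooth near the support of $b$. Such fields are dense. Let $l_j$ be the affine function with $l_j(x_j)=0$ and $\nabla^\perp l_j=\b w(x_j)$. With $r=|x-x_j|$ we put
\[
\b z_j=\nabla^\perp\big(\theta(2r/h)\,l_j\,\pi_j(r)\big),\qquad
\pi_j(r)=1-\frac1{L_j}\Big(\log\frac r{\rho_j}-\frac12+\frac{\rho_j^2}{2r^2}\Big)1_{\{r>\rho_j\}} .
\]
The field $\b z_j$ equals $\b w(x_j)$ on the disc, and $\|\nabla\b z_j\|_{\b L^2}^2\le C/L_j\le Ch^2$. For $\rho_j<r<h/4$ it is the Stokes flow around a translating cylinder, with total force $4\pi\b w(x_j)/L_j$ at unit viscosity. We cut off its pressure in the same way and integrate by parts. For every solenoidal $\b u_h$ vanishing on the disc, this gives
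\[
\int_\Omega\nabla\b u_h:\nabla\b z_j\dx=-\int_\Omega\b f_j\cdot\b u_h\dx,\qquad\int_\Omega\b f_j\dx=\frac{4\pi}{L_j}\b w(x_j),
\]
where $\b f_j$ is supported in $h/4\le r\le h/2$ and $|\b f_j|\le C/(L_jh^2)\le C$. Hence $\mu\sum_j\b f_j\rightharpoonup b_t\b w$ in $\b L^2$.

We subtract $\sum_j\b z_j$ from $\b w$. We remove the remainder $\b w-\b w(x_j)$ on each disc by cutting off its stream function at scale $\rho_j$, which costs energy $C\rho_j^2$. This gives $\b w_h\in\b U^{K_{h,t}}$ with $\b w_h\rightharpoonup\b w$. If $\b u_h\in\b U^{K_{h,t}}$ and $\b u_h\rightharpoonup\b u_0$, then $\b u_0\in\b U^K$ and
\[
\mu\int_\Omega\nabla\b u_h:\nabla\b w_h\dx\to\int_\Omega\mu\nabla\b u_0:\nabla\b w+b_t\b u_0\cdot\b w\dx .
\]
The choice $\b u_h=\b w_h$ shows that $\b w_h$ is a recovery sequence. The lower bound follows by expanding $\|\b u_h-\b w_h\|_0^2\ge0$ and letting $\b w\to\b u_0$. The argument is the same for $t_h\to t$. By Step 2, this proves the first assertion.

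\emph{Step 4: Phase fields.} Fix a small $h$. Let $d_t$ be the signed distance, positive in the fluid, to the smooth curves that bound $K_{h,t}$. Put $\varphi_{\epsilon,t}=\Phi((d_t-e)/\epsilon)$, where $\Phi=\sin$ on $[-\pi/2,\pi/2]$ and $\Phi=\pm1$ beyond. The shift $e=e(\epsilon,t)$ is determined by the mass constraint. It is continuous in $t$, and $|e|\le\pi\epsilon/2$. By the coarea formula, the Ginzburg--Landau energy of $\varphi_{\epsilon,t}$ tends to $c_0P_\Omega(K_{h,t})$, uniformly in $t$.

The media $(\emptyset,\alpha_\epsilon(\varphi_{\epsilon,t}))$ converge to $(K_{h,t},0)$. Indeed, by {\bf(A2)}, weak limits of sequences with bounded energy vanish on $K_{h,t}$. A field that vanishes near $K_{h,t}$ is its own recovery sequence. Such fields are dense in $\b U^{K_{h,t}}$, because the fluid region is Lipschitz and $\b g=\b0$ near the obstacle. Step 2 now provides admissible pairs for $J_{\epsilon,\mu}$, and \eqref{e:pf} follows since $\eta$ is arbitrary.
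\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:flow}]
Apply Theorem~\ref{t:exact} with $\eta=\mu$ to the field given by Theorem~\ref{t:array}.
\end{proof}

\subsection{Through-flows around admissible obstacles}
\begin{lemma}\label{l:through}
\begin{enumerate}
\item If $\b g$ is the trace of a through-flow and $K\subset\Omega$ is compact, then $\b g$ is the trace of a through-flow that vanishes on $K$.
\item Let $\b g$ satisfy {\bf(A3)}(a), and let $\Omega'\subset\Omega$ be a smooth, simply connected domain that coincides with $\Omega$ near the ports. Then $\b g$ is the trace of a through-flow that vanishes outside $\overline{\Omega'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We may assume that the given field $\nabla^\perp\psi$ is not zero. Take a coordinate rectangle with $\psi=y$. Let $G(y)$ be smooth and nondecreasing, constant near the middle level and equal to $y$ near the two extreme levels. Let $\beta(s)\in[0,1]$ be a cutoff that equals $1$ near the middle. We replace $\psi$ by $y+\beta(s)(G(y)-y)$. This composes $\psi$ with a uniform limit of homeomorphisms, so the result is monotone, and it is constant on a disc. Finally we compose with a compactly supported diffeomorphism of $\Omega$ that maps $K$ into this disc.

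2. Map $\overline{\Omega'}$ diffeomorphically onto the closed unit disc, so that $\b g$ becomes radial on the ports. In polar coordinates $(r,\vartheta)$, let $\psi_a(\vartheta)$ be the boundary value of the stream function determined by $\b g\cdot\b n$. Its derivative is nonzero inside the ports, and it is constant between them. Choose $\psi_b\in C^\infty$ with the same properties and the same constants, and let $H$ be its harmonic extension. We put
\[
\psi(r,\vartheta)=H(R(r),\vartheta)+(1-\theta(r))(\psi_a-\psi_b)(\vartheta).
\]
Here $R$ is smooth, $R(r)=r$ near $0$, $R'>0$ on $[0,\frac12)$, and $R=1$ on $[\frac12,1]$. The field $\nabla^\perp\psi$ has the required trace and regularity. For $r\ge\frac12$ it vanishes in the sectors between the ports. In the other sectors $\psi_\vartheta\neq0$, so every streamline that meets them reaches $r=1$. For $r<\frac12$ there is no closed streamline, by the maximum principle for $H$. We transform back and extend the field by zero.
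\end{proof}

In particular, $\mathcal A$ is not empty under {\bf(A3)}.

\begin{lemma}\label{l:approx}
Assume {\bf(A3)}, and let $K\in\mathcal A$ and $\eta>0$. There is a regular obstacle $K'$ with $|K'|=A$, $|K'\triangle K|\le\eta$ and $P_\Omega(K')\le P_\Omega(K)+\eta$, on which some through-flow with trace $\b g$ vanishes.
\end{lemma}
\begin{proof}
Take $\b w=\nabla^\perp\zeta\in\b U^K$ and extend $\zeta$ to $H^2(\R^2)$ with compact support. In case (b) we put $\Sigma=\partial\Omega$.

In case (a), Theorem~\ref{t:BKK} shows that for a.e. $c$ the boundary points with $\zeta=c$ are joined in pairs by $C^1$ level arcs. Along each arc $\b w\neq\b0$, and the arc runs from an inlet to an outlet. We call two ports adjacent if they are joined in this way for a set of levels of positive measure. Integration over $c$ shows that each connected component of the resulting graph has zero net flux. We choose a spanning forest and realize its edges by level arcs with distinct levels. Let $\Sigma$ be the union of these arcs and the ports.

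In both cases, $\b w$ has a nonzero Lebesgue value at almost every point of $\Sigma$, with respect to length. So $K$ has density zero there. For $\Sigma_r=\{\dist(\cdot,\Sigma)<r\}$, Fubini's theorem and dominated convergence give
\[
|K\cap\Sigma_r|\le\frac Cr\int_\Sigma|K\cap B_{2r}(x)|\ds=o(r).
\]
By the coarea formula there is a sequence $r\to0$ with $P_\Omega(K\setminus\Sigma_r)\le P_\Omega(K)+o(1)$. The usual approximation by level sets of mollifications, see \cite{modica}, replaces $K\setminus\Sigma_r$ by a regular obstacle that avoids $\Sigma_{r/2}$, with arbitrarily small errors in measure and perimeter. The reduced boundary of $K$ meets $\Sigma$ in a set of length zero. Hence there is a field $\b X\in\b C_c^\infty(\Omega\setminus\Sigma)$ with $\int_K\dive\b X\dx\ne0$. Its flow, over a time $o(1)$, restores the area $A$. For small $r$ this gives $K'$.

In case (b) we apply part 1 of Lemma~\ref{l:through}. In case (a) the components of $\Sigma$ are trees. We apply part 2 in disjoint, smooth, simply connected neighbourhoods of them inside $\Sigma_{r/2}\cap\Omega$, and add the resulting fields.
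\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
The statement for $\gamma=0$ follows from Lemma~\ref{l:approx} and Theorem~\ref{t:flow}.

Let $\gamma>0$. The lower bound for the $\Gamma$-limit holds because $j_\mu\ge\gamma c_0\overline P$. By Theorem~\ref{t:flow}, the upper $\Gamma$-limit is at most $\gamma c_0P_\Omega(K')$ at each obstacle $K'$ provided by Lemma~\ref{l:approx}. Being lower semicontinuous, it is at most $\gamma c_0\overline P$ everywhere. The remaining claims of part 1 follow from the compactness of sets with bounded perimeter.

The upper bound in part 2 follows from Lemma~\ref{l:approx}, Theorem~\ref{t:array} and \eqref{e:pf}. For the lower bound, fix $\mu$ and take admissible pairs $(\varphi_\epsilon,\b u_\epsilon)$ with bounded objective. By \cite{BE,modica}, a subsequence of $\varphi_\epsilon$ converges a.e. to $1-2\cdot1_K$, where $|K|=A$ and
\begin{equation}\label{e:modica}
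\gamma c_0P_\Omega(K)\le\liminf_{\epsilon\searrow0}J_{\epsilon,\mu}(\varphi_\epsilon,\b u_\epsilon).
\end{equation}
A further subsequence of $\b u_\epsilon$ converges weakly in $\b H^1$ and a.e. By {\bf(A2)} and Fatou's lemma, the limit vanishes on $K$. Hence $K\in\mathcal A$ and $P_\Omega(K)\ge P_*$.
\end{proof}

\section{Examples}
\subsection{Networks, bends and diffusers}
The treelike structure in \cite{GHHK} has one parabolic inlet and four slower parabolic outlets on the unit square. The bassoon example has an oblique inlet and an outlet twice as wide. Both satisfy {\bf(A3)}(a). For every volume fraction, the fluid can therefore be divided, turned and slowed down with dissipation $\mathcal O(\mu^\kappa)$. For $\gamma>0$ the optimal value tends to $\gamma c_0P_*$. The proof of Lemma~\ref{l:approx} shows that this number depends on $\b g$ only through the positions of the ports and the groups of ports that have zero net flux.

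\subsection{The rugby ball becomes round}
Let $\Omega=(0,1)\times(0,5)$, $\b g=(0,1)^T$ and $A=1/10$, as in \cite{GHHK}, and let $\gamma>0$. Then {\bf(A3)}(b) holds. Every $K\in\mathcal A$ has density zero almost everywhere on $\partial\Omega$, so $P_\Omega(K)$ is its full perimeter in $\R^2$. A disc of area $A$ fits into $\Omega$. The isoperimetric inequality, Lemma~\ref{l:through} and Theorem~\ref{t:flow} give, for small $\mu$,
\[
0\le\inf j_\mu-\gamma c_0\sqrt{4\pi A}\le C\mu^\kappa .
\]
Let $K^\mu$ be either an obstacle with $j_\mu(K^\mu)\le\inf j_\mu+\mu^\kappa$, or an $L^1$ limit, as $\epsilon\searrow0$, of global minimizers of $J_{\epsilon,\mu}$. In the second case we use \eqref{e:pf} and \eqref{e:modica}. In both cases the circularity satisfies
\[
1-C\mu^\kappa\le\frac{\sqrt{4\pi A}}{P_\Omega(K^\mu)}\le1 ,
\]
and $K^\mu$ converges in measure to a disc, up to translations.

The circularity computed in \cite{GHHK} decreases from $0.77$ at $\mu=1$ to $0.53$ at $\mu=1/500$. For global minimizers this trend cannot persist. There is no conflict with those computations, which follow a gradient flow at fixed $\epsilon$ and moderate Reynolds number.

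\subsection{An eddy}
The absence of closed streamlines cannot be dropped from Theorem~\ref{t:flow}. The obstruction is a one-sided form of Batchelor's condition \cite{batchelor}, and no obstacle can remove it.

\begin{lemma}
Let $\b u_n$ be flows past arbitrary obstacles $K_n$ at arbitrary viscosities, and let $\b u_n\to\b v$ in $\b L^4(\Omega)$ with $\b v$ smooth. Then $\oint\Delta\b v\cdot\b v/|\b v|\ds\ge0$ along every closed streamline of $\b v$.
\end{lemma}
\begin{proof}
Suitably normalized, the stream functions $\psi_n$ converge uniformly to the stream function $\psi$ of $\b v$. The streamline has an annular neighbourhood $G$ filled by closed streamlines whose levels form an open interval $I$. Let $\beta\in C_c^\infty(I)$. For large $n$ the field $1_G\beta(\psi_n)^2\b u_n$ belongs to $\b V^{K_n}$. With this test function the convective term in \eqref{e:state} vanishes, and we obtain
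\[
\int_G|\nabla(\beta(\psi_n)\b u_n)|^2\dx=\int_G\beta'(\psi_n)^2|\b u_n|^4\dx .
\]
By lower semicontinuity the same relation holds for $\b v$ with ``$\le$''. This is equivalent to $\int_G\beta(\psi)^2\,\b v\cdot\Delta\b v\dx\ge0$. The claim follows from the coarea formula.
\end{proof}

For instance, let $0\in\Omega$ and $\psi=\cos x_1+\cos x_2$. Then $\Delta\b v=-\b v$, so the eddy around the origin is not an $\b L^4$ limit of stationary flows past obstacles, although it solves the Euler equations.

\end{document}
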